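# A short convergence proof for the redistributed proximal bundle method with inexact information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorems of Huang, Niu, Lin, Yin and Yuan for a nonconvex bundle method whose oracle has bounded, possibly nonvanishing errors. As in their proofs, the stability centers and convexification parameters are taken to be bounded, and the growth of the prox-parameter is restricted. Approximate stationarity follows by averaging one distance estimate. The solution of the subproblem and the convergence of null steps both follow from one quadratic identity. The argument needs no bound on the number of active cuts, and it removes the function-value error from the final local inequality for lower-$C^2$ objectives. An example shows that boundedness of the centers cannot be omitted.

*2020 Mathematics Subject Classification.* 90C26, 49J52, 49M37.

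*Key words and phrases.* Nonconvex optimization, bundle method, inexact oracle, approximate stationarity, lower-$C^2$ function.

## 1. Introduction

This paper concerns the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

where $f$ is locally Lipschitz, for instance lower-$C^2$. Its values and subgradients are known only up to errors of size $\kappa$ and $\theta$.

The redistributed bundle method of Hare and Sagastizábal [3] builds cutting planes for $f$ plus a quadratic term. Hare, Sagastizábal and Solodov [4] analyzed a version with inexact data, and Noll [11] treated inexact data by downshifting the planes. Complexity results for exact oracles can be found in [2, 10] for convex functions and in [9] for weakly convex functions.

Our subject is the main result of Huang, Niu, Lin, Yin and Yuan [5, Theorems 4.2 and 4.3], whose proof follows that of [4], the closest earlier work. Suppose that the centers, convexification parameters and prox-parameters are bounded. The result then says that every accumulation point $\bar x$ of the centers has a subgradient of norm at most $\theta$. A weaker condition on the prox-parameters gives one such point. For lower-$C^2$ functions there is also a local lower bound on $f$ near $\bar x$.

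We reprove these statements, with the following simplifications.

- **Stationarity.** The earlier proofs bound the number of active cuts, pass to subsequences, and separate vanishing from nonvanishing multipliers. We instead average one inequality, using that the distance to a convex set is convex.
- **The local lower bound.** The earlier proofs make a second pass through the bundle. We deduce the bound directly from stationarity, and their loss of $2\kappa$ disappears.
- **Null steps.** The earlier proofs show that successive directions approach each other and then apply a lemma on perturbed recursions. We use one expansion of the dual objective, which also solves the subproblem.

The tools are classical. The telescoping argument for serious steps is the one in [4, 5]. Testing the dual objective on the segment from the aggregate to the new cut goes back to Wolfe [13] and Kiwiel [6]; see [8] for its conditional gradient interpretation. Averaged distances to trial points are Kiwiel's locality measures [7], used there with Carathéodory's theorem. The estimate that we use instead is the device familiar from the proof of Korovkin's theorem. Locally Lipschitz objectives already appear in [4]. Our contribution is the resulting short proof and the sharper statement.

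Section 2 describes the model, Section 3 states the algorithm and the assumptions, and Section 4 proves convergence. No result of [4] or [5] is used.

## 2. Preliminaries

Let $B_r$ be the closed ball of radius $r$ about $0$, and let $\partial f$ be the Clarke subdifferential. We use two standard facts.

**(F1)** The sets $\partial f(x)$ are nonempty, convex and compact, and they are uniformly bounded on bounded sets. Given $\bar x$ and $\varepsilon>0$, there is $r>0$ such that $\partial f(x)\subset\partial f(\bar x)+B_\varepsilon$ whenever $|x-\bar x|\le r$ [1, Section 2.1].

**(F2)** If $f$ is lower-$C^2$, then $\partial f$ is also the limiting subdifferential. For each $\bar x$ there is $\sigma>0$ such that $f+\frac\sigma2|\cdot-\bar x|^2$ is convex near $\bar x$. Its subdifferential at $\bar x$, in the convex sense, is $\partial f(\bar x)$ [12, Chapter 10].

At a point $x^j$ the oracle returns $f^j$ and $g^j$, which depend only on that point and satisfy

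$$|f^j-f(x^j)|\le\kappa,\qquad g^j\in\partial f(x^j)+B_\theta .$$

Iteration $k$ has a center $\hat x^k$ with oracle value $\hat f^k$, a prox-parameter $\mu_k>0$, and a convexification parameter $\eta_k\ge0$. Each point $x^j$, $j\le k$, gives the *cut* $(e_j^k,s_j^k)$, where

$$e_j^k=\hat f^k-f^j-\langle g^j,\hat x^k-x^j\rangle+\tfrac{\eta_k}{2}|x^j-\hat x^k|^2,\qquad s_j^k=g^j+\eta_k(x^j-\hat x^k). \tag{2}$$

To allow compression as in [3], we regard a *bundle element* as a probability vector $\lambda$ on the indices $j\le k$, with cut $\sum_j\lambda_j(e^k_j,s^k_j)$. Single points correspond to unit vectors. The *bundle* is a finite set of elements, and $\mathcal C_k$ is the convex hull of their cuts.

The first component of an element's cut has the form $e=a+\eta_kq$, where $q=\frac12\sum_j\lambda_j|x^j-\hat x^k|^2$ and $a$ does not involve $\eta_k$. If $q=0$, then $a=0$. For a fixed $\gamma>0$, choose

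$$\eta_k^{\min}\ \ge\ \gamma+\max\bigl(\{0\}\cup\{-a/q:\ \text{bundle elements with }q>0\}\bigr).$$

For single points this is rule (22) of [5]. If $\eta_k\ge\eta_k^{\min}$, then every element satisfies

$$\sum_j\lambda_je_j^k\ \ge\ \frac\gamma2\sum_j\lambda_j|x^j-\hat x^k|^2. \tag{3}$$

This inequality is linear in $\lambda$, so it also holds for convex combinations of elements.

The model, the trial point and the predicted decrease are

$$\varphi_k(x)=\hat f^k+\max_{(e,s)\in\mathcal C_k}\{-e+\langle s,x-\hat x^k\rangle\},$$

$$x^{k+1}=\operatorname*{argmin}_x\Bigl\{\varphi_k(x)+\tfrac{\mu_k}2|x-\hat x^k|^2\Bigr\},\qquad
\delta_k=\hat f^k+\tfrac{\eta_k}2|x^{k+1}-\hat x^k|^2-\varphi_k(x^{k+1}). \tag{4}$$

Define the *aggregate cut* $z^k=(E_k,G^k)$ as the minimizer over $\mathcal C_k$ of

$$W_k(e,s)=e+\frac{|s|^2}{2\mu_k}.$$

Let $\lambda^k$ be a convex combination of bundle elements whose cut is $z^k$. Put $w_k=W_k(z^k)$ and $d^k=-G^k/\mu_k$. In [5], the quantities $E_k,G^k,\delta_k$ are written $e_{\tilde\varphi},\hat g^k,\delta_{k+1}$.

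Expanding the square gives, for any pair $c=(e,s)$ and any $t$,

$$W_k\bigl(z^k+t(c-z^k)\bigr)=w_k+t\Bigl[\bigl(e-\langle s,d^k\rangle\bigr)-\bigl(E_k-\langle G^k,d^k\rangle\bigr)\Bigr]+\frac{t^2}{2\mu_k}|s-G^k|^2. \tag{5}$$

**Lemma 2.1.** *We have $x^{k+1}=\hat x^k+d^k$ and*

$$\delta_k=E_k+\Bigl(\mu_k+\frac{\eta_k}2\Bigr)|d^k|^2\ \ge\ E_k+\frac{|G^k|^2}{\mu_k}\ \ge\ w_k. \tag{6}$$

*Proof.* For $c\in\mathcal C_k$, minimality of $z^k$ makes the bracket in (5) nonnegative. Hence the minorant $\hat f^k-E_k+\langle G^k,\cdot-\hat x^k\rangle$ of $\varphi_k$ equals $\varphi_k$ at $\hat x^k+d^k$. This point minimizes the minorant plus the proximal term, so it is $x^{k+1}$. Substitution in (4) gives (6). ∎

## 3. Algorithm statement

**Algorithm 3.1.**

**Step 1 (Initialization).** Choose $x^0$, $m\in(0,1)$, $\Gamma>1$, positive numbers $\mu_0,\gamma,M_0$, and a tolerance $\mathrm{TOL}\ge0$. Set $k=0$, $\hat x^0=x^0$ and $\eta_0=0$. The bundle consists of $x^0$.

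**Step 2 (Trial point).** Compute $x^{k+1}$ and $\delta_k$. Stop if $\delta_k\le\mathrm{TOL}$.

**Step 3 (Descent test).** If $f^{k+1}\le\hat f^k-m\delta_k$, the step is *serious* and $\hat x^{k+1}=x^{k+1}$. Otherwise it is *null* and $\hat x^{k+1}=\hat x^k$.

**Step 4 (Bundle).** Choose a bundle containing $x^{k+1}$. After a null step, its convex hull must also contain $\lambda^k$.

**Step 5 (Update $\eta$).** Set $\eta_{k+1}=\eta_k$ if $\eta_{k+1}^{\min}\le\eta_k$, and $\eta_{k+1}=\Gamma\eta_{k+1}^{\min}$ otherwise.

**Step 6 (Update $\mu$).** If $f^{k+1}>\hat f^k+M_0$, *restart*: set $\mu_{k+1}=\Gamma\mu_k$ and reduce the bundle to the center. Otherwise set $\mu_{k+1}=\mu_k$. Increase $k$ and return to Step 2.

Inequality (3) holds at every iteration, so $E_k\ge0$. Both $\mu_k$ and $\eta_k$ are nondecreasing.

**Remark 3.2.** This is Algorithm 3.1 of [5]. Step 4 covers both the full bundle and the compression of [5, Remark 3.1].

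We have omitted the noise management step of [5] because it is never triggered. It acts only if $\delta_k>\frac12(\mu_k+\eta_k)|d^k|^2$ fails. By (6), that inequality says $w_k>0$, which holds whenever $\delta_k>0$.

Our index $k$ counts all iterations. In [5] the counter advances only at serious steps (Steps 5 and 7 there), and the proof of Theorem 4.2 there sums over those steps. We denote the set of serious iterations by $S$.

**Assumption 3.3.** The sequence $\{\eta_k\}$ is bounded.

**Assumption 3.4.** The sequence $\{\hat x^k\}$ is bounded.

The first is Assumption 3.3 of [5]. The second is automatic when $S$ is finite. When $S$ is infinite, it is used in the proof of [5, Theorem 4.2], which attributes it to the assumptions on $f$. The relevant assumption is that $\{f\le f(x^0)+M_0\}$ is bounded. Since $f(\hat x^k)\le f(x^0)+2\kappa$, this suffices when $2\kappa\le M_0$. For larger errors it does not, and the theorem can then fail.

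**Example 3.5.** Let $f(x)=x^2/(1+x^2)$, $x^0=0$ and $M_0=\frac12$, so that the level set is $[-1,1]$. For $x\ge0$, let the oracle return the value and derivative of $\exp(-x)$. This is admissible with $\kappa=1$ and $\theta=2$. Take $\mu_0=\gamma=\eta_k^{\min}=1$, $\Gamma=2$, $m=\frac14$ and $\mathrm{TOL}=0$. Then $\eta_k\le2$.

Inductively, all older points lie to the left of the center, so their cuts have $e\ge0$ and smaller slopes than the center's cut. Therefore $d^k=\exp(-\hat x^k)\le1$ and $\delta_k\le2(d^k)^2$. The oracle value drops by $d^k(1-\exp(-d^k))\ge(d^k)^2/2\ge m\delta_k$. Thus every step is serious and $\mu_k=1$, but $\hat x^k\to\infty$ and there is no accumulation point.

Call a null step *plain* if it changes neither $\eta$ nor $\mu$. After a plain null step, $W_{k+1}=W_k$, and $\mathcal C_{k+1}$ contains $z^k$ and the new cut. In particular, $w_{k+1}\le w_k$.

**Lemma 3.6.** *Under Assumptions 3.3 and 3.4, $\eta_k$ is eventually constant, and there is $L>0$ such that $|g^j|\le L$ and $|s_j^k|\le L$ for all $j\le k$.*

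*Proof.* The first change of $\eta$ makes it positive, and each later change multiplies it by more than $\Gamma$. So there are finitely many changes.

After a serious step or a restart, the bundle contains the center's cut $(0,g)$. Then $w_{k+1}\le|g|^2/(2\mu_0)$, which is uniformly bounded by (F1). All but finitely many other steps are plain null steps, so $\{w_k\}$ is bounded. Since $\mu_0|d^k|^2\le2w_k$, the trial points are bounded. Now apply (F1) and (2). ∎

## 4. Asymptotic analysis

From now on the algorithm is assumed not to stop. We first identify the limits, and then treat infinite and finite $S$ in turn.

**Lemma 4.1.** *Suppose that $E_k\to0$ along an infinite index set $K$.*

*(i) Along $K$, $r_k:=\sum_j\lambda_j^k|x^j-\hat x^k|\to0$.*

*(ii) If moreover Assumptions 3.3 and 3.4 hold, and $\hat x^k\to\bar x$ and $G^k\to\bar g$ along $K$, then $\bar g\in\partial f(\bar x)+B_\theta$.*

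*(iii) If moreover $\bar g=0$, then $0\in\partial f(\bar x)+B_\theta$.*

*(iv) If moreover $f$ is lower-$C^2$, then for every $\varepsilon>0$ there is $\rho>0$ such that*

$$f(y)\ge f(\bar x)-(\theta+\varepsilon)|y-\bar x|\qquad\text{whenever }|y-\bar x|\le\rho .$$

*Proof.* The Cauchy–Schwarz inequality and (3) give $r_k^2\le2E_k/\gamma$, which proves (i).

For (ii), let $D=\partial f(\bar x)+B_\theta$, a closed convex set, and fix $\varepsilon>0$. By (F1), $\operatorname{dist}(g^j,D)\le\varepsilon$ whenever $x^j$ lies within some distance $r>0$ of $\bar x$. The $g^j$ are bounded, so $C=\sup_j\operatorname{dist}(g^j,D)/r$ is finite, and

$$\operatorname{dist}(g^j,D)\le\varepsilon+C|x^j-\bar x|\qquad\text{for all }j.$$

Average this with the weights $\lambda_j^k$. The function $\operatorname{dist}(\cdot,D)$ is convex, and $|G^k-\sum_j\lambda_j^kg^j|\le\eta_kr_k$ by (2). Hence

$$\operatorname{dist}(G^k,D)\le\varepsilon+C\bigl(r_k+|\hat x^k-\bar x|\bigr)+\eta_kr_k .$$

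In the limit, $\operatorname{dist}(\bar g,D)\le\varepsilon$. Since $\varepsilon$ is arbitrary, (ii) and (iii) follow.

For (iv), use (iii) to choose $h\in\partial f(\bar x)$ with $|h|\le\theta$. By (F2), $f(y)\ge f(\bar x)+\langle h,y-\bar x\rangle-\frac\sigma2|y-\bar x|^2$ near $\bar x$. Any sufficiently small $\rho\le2\varepsilon/\sigma$ works. ∎

Compared with [5, Lemma 4.1], there is no assumption on the number of positive multipliers, and (iv) has no term $-2\kappa$.

### 4.1. Infinitely many serious steps

**Theorem 4.2.** *Suppose that $S$ is infinite and Assumption 3.4 holds. Then $\delta_k\to0$ and $E_k\to0$ along $S$. Under Assumption 3.3 we also have the following.*

*(i) If $\sum_{k\in S}1/\mu_k=\infty$, there are an infinite set $K\subset S$ and a point $\bar x$ such that $\hat x^k\to\bar x$ and $G^k\to0$ along $K$. Thus (i)–(iii) of Lemma 4.1 hold, and so does (iv) if $f$ is lower-$C^2$.*

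*(ii) If $\liminf_k1/\mu_k>0$, these conclusions hold for every accumulation point $\bar x$ of the centers.*

*Proof.* The values $\hat f^k$ are nonincreasing and bounded below. By (6) and the descent test,

$$\sum_{k\in S}\Bigl(E_k+\frac{|G^k|^2}{\mu_k}\Bigr)\le\sum_{k\in S}\delta_k\le\frac{\hat f^0-\inf_k\hat f^k}{m}<\infty. \tag{7}$$

This proves the first assertion. In case (i), it forces $\liminf_{k\in S}|G^k|=0$, and we extract a further subsequence along which the centers converge. In case (ii), it forces $G^k\to0$ along all of $S$. Every center equals $\hat x^k$ for the next $k\in S$, so every accumulation point is a limit along a subset of $S$. ∎

### 4.2. Finitely many serious steps

**Theorem 4.3.** *Suppose that $S$ is finite, with last center $\hat x$. Let Assumption 3.3 hold, and let $\liminf_k1/\mu_k>0$. Then $\delta_k\to0$, $E_k\to0$, $G^k\to0$ and $x^k\to\hat x$. Thus (i)–(iii) of Lemma 4.1 hold with $\bar x=\hat x$, and so does (iv) if $f$ is lower-$C^2$.*

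*Proof.* Consider a plain null step $k$, with new cut $c=(e,s)$. By (2) and (6),

$$e-\langle s,d^k\rangle=\hat f^k-f^{k+1}-\tfrac{\eta_k}2|d^k|^2,\qquad E_k-\langle G^k,d^k\rangle=\delta_k-\tfrac{\eta_k}2|d^k|^2 .$$

The bracket in (5) is therefore $\hat f^k-f^{k+1}-\delta_k$. This is less than $-(1-m)\delta_k$, because the descent test failed. The segment $[z^k,c]$ lies in $\mathcal C_{k+1}$, and $|s-G^k|\le2L$. So (5) gives

$$w_{k+1}\le w_k-(1-m)\,t\,\delta_k+\frac{2L^2t^2}{\mu_k}\qquad\text{for all }t\in[0,1]. \tag{8}$$

Since $\mu_k$ is bounded, there are finitely many restarts. By Lemma 3.6, all sufficiently late steps are then plain null steps. Hence $w_k\ge0$ is eventually nonincreasing and converges. For each fixed $t\in(0,1]$, (8) now yields

$$(1-m)\limsup_k\delta_k\le 2L^2t/\mu_0 .$$

Letting $t\downarrow0$ gives $\delta_k\to0$, and the other limits follow from (6). ∎

This completes the proof of the two theorems of [5].

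### 4.3. A complement on the whole sequence

The next result is not needed above. It shows that null steps may be included in the sums and limits of Theorem 4.2 if the aggregate is kept at serious steps too. This is the case for the full bundle and for the compression described in [5]. Estimates that carry the dual value across serious steps go back to Kiwiel [7].

**Proposition 4.4.** *Let Assumptions 3.3 and 3.4 hold. Suppose that after each serious step $k$ the convex hull of the bundle also contains $\lambda^k$. Then $\delta_k\to0$ and $E_k\to0$ along all iterations. Moreover, statements (i) and (ii) of Theorem 4.2 hold with $S$ replaced by the set of all iterations.*

*Proof.* Take $k$ so large that $\eta_k=\eta$ is constant, and put $t_k=\min\{1,(1-m)\mu_kw_k/(4L^2)\}$. We claim that, for some summable $b_k\ge0$,

$$w_{k+1}\le w_k-\tfrac{1-m}2\,t_kw_k+b_k. \tag{9}$$

For a plain null step, (8) and $\delta_k\ge w_k$ give this with $b_k=0$. For the other steps it suffices to show $w_{k+1}\le b_k$.

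At a restart, $w_{k+1}\le L^2/(2\mu_{k+1})$, and these bounds form a geometric series. At a serious step, (2) gives

$$e_j^{k+1}=e_j^k+\hat f^{k+1}-\hat f^k-\langle s_j^k,d^k\rangle+\tfrac\eta2|d^k|^2,\qquad s_j^{k+1}=s_j^k-\eta d^k .$$

The cut of $\lambda^k$ therefore becomes $\bigl(\delta_k+\hat f^{k+1}-\hat f^k,\,-(\mu_k+\eta)d^k\bigr)$. Hence $w_{k+1}\le\bigl(1+\frac12(1+\eta/\mu_0)^2\bigr)\delta_k$, which is summable over $S$ by (7). This proves the claim.

Summing (9) gives $\sum_kt_kw_k<\infty$. Since $\mu_k\ge\mu_0$, it follows that $w_k\to0$, and then $E_k\le\delta_k\le(2+\eta/\mu_0)w_k\to0$.

If $\mu_k$ is bounded, then $|G^k|^2\le2\mu_kw_k\to0$. If $|G^k|\ge\beta>0$ for all large $k$, then $\mu_kw_k\ge\beta^2/2$. In that case $t_kw_k$ is at least a positive constant times $1/\mu_k$, so $\sum_k1/\mu_k<\infty$. Both statements now follow from Lemma 4.1. ∎

## 5. Conclusion

The convergence theorems of [5] rest on three short computations: the averaged distance estimate of Lemma 4.1, the telescoping sum (7), and the quadratic identity (5). They require no bound on the number of active cuts. The function-value error $\kappa$ does not appear in the conclusions. Boundedness of the convexification parameters remains an assumption, as in [4, 5], and Example 3.5 shows that boundedness of the centers cannot be omitted.
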